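\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|||#1|||}

\title{A Short Proof of the Lipschitz Property\\ for Deep Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the Lipschitz bound of Balan, Singh and Zou for scattering networks whose layers have arbitrary Bessel bounds $B_1,\dots,B_{M+1}$. Instead of following the signal through the layers, we remove the root of the network and apply induction to the branches. The proof is then a single three-line estimate. It yields the squared Lipschitz bound $\max_k B_1\cdots B_k$, which never exceeds the original one and is the best possible in terms of the Bessel bounds. We also recover the accompanying results on deformations, quadratic nonlinearities and filter aggregation.
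\end{abstract}

\section{Introduction}

A convolutional network used as a feature extractor should send nearby signals to nearby features. Mallat proves that his wavelet scattering network is nonexpansive \cite[Proposition 2.5]{Mallat}. Wiatowski and B\"olcskei extend this to suitably normalized semi-discrete frames and Lipschitz nonlinearities \cite[Proposition 4]{WB}. Balan, Singh and Zou remove the normalization. Their main result \cite[Theorem 2.1]{BSZ} says that if the $m$-th layer has Bessel bound $B_m$, then the squared Lipschitz constant of the network is at most $B_1\prod_{m\ge2}\max\{1,B_m\}$.

The earlier proofs known to us move forward through the network. The proof in \cite{WB} telescopes the energies of the layers. The one in \cite{BSZ} derives an inequality between consecutive layers, sums it, separately bounds the growth of the hidden signals, and combines the two estimates. In \cite[Theorem III.1 and Corollary III.2]{ZBS} the layer inequalities become a linear program, whose value is then estimated. The shortest earlier argument we know, and the closest to ours, is the observation of Bruna and Mallat \cite[Section 3.1]{BM} that wavelet scattering is nonexpansive because it iterates a nonexpansive operator. This extends to arbitrary $B_m$ once the network is factored into maps that carry all previous outputs along with the hidden signals.

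Our proof uses the fact that a scattering network consists of one filter bank followed by smaller scattering networks. Induction handles the smaller networks, and Plancherel's theorem handles the filter bank. There are no layer energies, no telescoping and no auxiliary state spaces. The analytic input is the same as before. What disappears is the bookkeeping, and with it a loss in the constant. Remark \ref{rem:compare} gives a precise comparison with the argument of \cite{BM}.

The ideas involved have precedents. Paths are grouped by their first filter in \cite[Equation (12)]{BM}, there to describe how the energy is distributed. Lipschitz bounds for sequential networks are obtained by a recursion from the last layer to the first in \cite{PGA}. Our constant can also be extracted from the linear program of \cite{ZBS}, so the contribution here is the proof.

Section 2 proves the main theorem and derives two consequences. Section 3 adapts the induction to networks in which filters are aggregated. Section 4 shows by examples that the constant is optimal and compares it with the product above.

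\section{Scattering Network}

We write $L^2=L^2(\RR^d)$ and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}\,dx$. A \emph{filter} is a function $g\in L^1(\RR^d)$ or, more generally, a tempered distribution with $\hat g\in L^\infty$. It acts on $L^2$ by $\widehat{f*g}=\hat f\hat g$.

A \emph{scattering network} of depth at most $M$ is a finite or countable rooted tree of height at most $M$, together with output filters $\phi_1,\dots,\phi_{M+1}$. Each edge carries a filter $g$ and a nonlinearity $\sigma:L^2\to L^2$ such that
\[
\norm{\sigma(y)-\sigma(y')}_2\le\norm{y-y'}_2 .
\]
We identify a node with the path $q$ that leads to it from the root, and write $\abs q$ for its length. The signal at the root is $U[\emptyset]f=f$. If $q'$ extends $q$ by an edge carrying $(g,\sigma)$, then $U[q']f=\sigma(U[q]f*g)$. The feature extractor and the norm on features are
\[
\Phi(f)=\big(U[q]f*\phi_{\abs q+1}\big)_q ,\qquad
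\tn{(y_q)_q}^2=\sum_q\norm{y_q}_2^2 .
\]

Let $G^q$ be the family of filters on the edges leaving $q$, which is empty if $q$ is a leaf. Finite numbers $B_1,\dots,B_{M+1}\ge0$ are \emph{Bessel bounds} for the network if
\begin{equation}\label{eq:bessel}
\abs{\hat\phi_m}^2+\sum_{g\in G^q}\abs{\hat g}^2\le B_m
\quad\text{a.e., whenever }\abs q=m-1 .
\end{equation}
The numbers $B_m$ in \cite{BSZ} are the smallest such bounds.

Let $(g_l,\sigma_l)$ be the pairs on the edges leaving the root. The subtree rooted at the end of the $l$-th edge is itself a scattering network, with output filters $\phi_2,\dots,\phi_{M+1}$. We call it a \emph{branch} and denote its feature extractor by $\Phi_l$. Every nonempty path has exactly one first edge, so
\begin{equation}\label{eq:root}
\Phi(f)=\Big(f*\phi_1,\ \big(\Phi_l(\sigma_l(f*g_l))\big)_l\Big).
\end{equation}

\begin{theorem}[Compare {\cite[Theorem 2.1]{BSZ}}]\label{thm:lip}
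Let a scattering network of depth at most $M$ have Bessel bounds $B_1,\dots,B_{M+1}$, and put
\[
\Gamma=\max_{1\le k\le M+1}B_1B_2\cdots B_k .
\]
Then for all $f,h\in L^2$,
\begin{equation}\label{eq:lip}
\tn{\Phi(f)-\Phi(h)}^2\le\Gamma\,\norm{f-h}_2^2 .
\end{equation}
In particular, with $\tilde B_1=B_1$ and $\tilde B_m=\max\{1,B_m\}$ for $m\ge2$,
\begin{equation}\label{eq:product}
\tn{\Phi(f)-\Phi(h)}\le\Big(\prod_{m=1}^{M+1}\tilde B_m\Big)^{1/2}\norm{f-h}_2 .
\end{equation}
\end{theorem}

\begin{proof}
We use induction on $M$. Put $u=f-h$ and
\[
C=\max\{1,\ B_2,\ B_2B_3,\ \dots,\ B_2\cdots B_{M+1}\},
\]
so that $\Gamma=CB_1$. Each branch has depth at most $M-1$ and Bessel bounds $B_2,\dots,B_{M+1}$. By induction $\Phi_l$, and hence $\Phi_l\circ\sigma_l$, is $\sqrt C$-Lipschitz. (If $M=0$, there are no branches and $C=1$.) Therefore
\begin{align*}
\tn{\Phi(f)-\Phi(h)}^2
&\le\norm{u*\phi_1}_2^2+C\sum_l\norm{u*g_l}_2^2
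&&\text{by \eqref{eq:root}}\\
&\le C\int\Big(\abs{\hat\phi_1}^2+\sum_l\abs{\hat g_l}^2\Big)\abs{\hat u}^2
&&\text{by Plancherel and }C\ge1\\
&\le CB_1\norm u_2^2
&&\text{by \eqref{eq:bessel}.}
\end{align*}
This is \eqref{eq:lip}. It implies \eqref{eq:product}, since each $B_1\cdots B_k$ is at most $\prod_{m}\tilde B_m$.
\end{proof}

\begin{remark}\label{rem:compare}
To prove \eqref{eq:product} by the iteration argument of \cite{BM}, one introduces for each $m$ a space of states
\[
\Big(\big(U[q]f*\phi_{\abs q+1}\big)_{\abs q<m},\ \big(U[q]f\big)_{\abs q=m}\Big)
\]
and a map $T_m$ from one state space to the next, which copies the old outputs and applies a filter bank at every current node. One then checks that $\Phi=T_{M+1}\circ\dots\circ T_1$, proves the estimate at one node, sums it over the layer and the copied outputs, and multiplies the constants of the $T_m$. Above, the estimate at one node is already the whole induction step, and the only identity needed is \eqref{eq:root}. Copying the old outputs is also what replaces $B_m$ by $\max\{1,B_m\}$ in each factor. Our proof never copies an output.
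\end{remark}

\begin{remark}
For a network of infinite depth, apply \eqref{eq:lip} to its truncations and let $M\to\infty$. This gives the bound $\sup_kB_1\cdots B_k$ whenever that number is finite. If the filters are in $L^1$, one may also use pointwise $1$-Lipschitz functions $\sigma:\CC\to\CC$ with $\sigma(0)\ne0$. The same proof applies to inputs $f,h\in L^2+L^\infty$ with $f-h\in L^2$, because every edge preserves this class of pairs.
\end{remark}

The first consequence is the deformation bound of Wiatowski and B\"olcskei \cite{WB}, which is stated without proof as \cite[Theorem 2.5]{BSZ}. In place of Schur's test we use the standard device of integrating along the deformation; compare the treatment of Sobolev inputs in \cite{KGMB}. We need Ostrowski's inequality (see \cite{BOS}): if all entries of a real $d\times d$ matrix $E$ have absolute value at most $\varepsilon\le1/d$, then $\det(I-E)\ge1-d\varepsilon$.

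\begin{theorem}[\cite{WB}]\label{thm:deform}
In the setting of Theorem \ref{thm:lip}, let $f\in L^2$ have $\hat f$ supported in $\{\abs\xi\le R\}$. Let $\omega\in C(\RR^d,\RR)$ and $\tau\in C^1(\RR^d,\RR^d)$ be bounded, with $\abs{\partial_j\tau_i}\le1/(2d)$ for all $i,j$. Put $F_{\tau,\omega}f(x)=e^{2\pi i\omega(x)}f(x-\tau(x))$. Then
\[
\tn{\Phi(f)-\Phi(F_{\tau,\omega}f)}
\le2\pi\sqrt\Gamma\,\big(\sqrt2\,R\norm\tau_\infty+\norm\omega_\infty\big)\norm f_2 .
\]
\end{theorem}

\begin{proof}
For $0\le t\le1$ let $\Psi_t(x)=x-t\tau(x)$. This map is injective because $\tau$ is $\frac12$-Lipschitz, and $\det D\Psi_t\ge\frac12$ by Ostrowski's inequality. Changing variables gives $\norm{v\circ\Psi_t}_2\le\sqrt2\norm v_2$ for all $v\in L^2$. The function $f$ is smooth and $\norm{\nabla f}_2\le2\pi R\norm f_2$. By the fundamental theorem of calculus and Minkowski's inequality,
\[
\norm{f-f\circ\Psi_1}_2
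\le\norm\tau_\infty\int_0^1\norm{(\nabla f)\circ\Psi_t}_2\,dt
\le2\sqrt2\,\pi R\norm\tau_\infty\norm f_2 .
\]
Now use the pointwise bound $\abs{f-F_{\tau,\omega}f}\le2\pi\abs\omega\abs f+\abs{f-f\circ\Psi_1}$ and apply \eqref{eq:lip}.
\end{proof}

The second consequence concerns the nonlinearity $\abs\cdot^2$. A truncation reduces it to the case already proved.

\begin{theorem}[Compare {\cite[Theorem 2.6]{BSZ}}]\label{thm:square}
In Theorem \ref{thm:lip}, replace every nonlinearity by $\abs\cdot^2$. Let $R>0$, and assume $\norm g_1\le\min\{1,2\sqrt R\}/(2R)$ for every edge filter $g$. Then \eqref{eq:lip} and \eqref{eq:product} hold for all $f,h\in L^2$ with $\norm f_\infty,\norm h_\infty\le R$.
\end{theorem}

\begin{proof}
If $\abs y\le R$, then $\abs{y*g}\le\min\{\frac12,\sqrt R\}$, and so $\abs{y*g}^2\le R$. Hence for both inputs all node signals are bounded by $R$, and each nonlinearity receives only values of modulus at most $\frac12$. We may thus replace $\abs z^2$ by the $1$-Lipschitz function $\min\{\abs z,\frac12\}^2$ without changing $\Phi(f)$ or $\Phi(h)$. Theorem \ref{thm:lip} applies to the new network.
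\end{proof}

\section{Filter Aggregation}

When filters are merged, the branches overlap. We then treat everything after the first layer as one smaller network with several inputs.

Consider at most countably many nodes, arranged in levels $0,\dots,M$, with the input $f$ at the single node of level $0$. Each edge $e$ goes from a node $s(e)$ to a node of the next level and carries a filter $g_e$. Parallel edges are allowed. As in \cite{BSZ}, a connection that skips levels is padded with copies of the filter $\delta$. A node $w$ of positive level has a finite nonempty set $E_w$ of incoming edges, and its signal is
\[
f_w=K_w\big((f_{s(e)}*g_e)_{e\in E_w}\big).
\]
We assume that the \emph{block} $K_w:(L^2)^{E_w}\to L^2$ satisfies
\begin{equation}\label{eq:block}
\norm{K_w(y)-K_w(y')}_2^2\le a_w\sum_{e\in E_w}\norm{y_e-y'_e}_2^2
\end{equation}
for some constant $a_w\ge0$, and we set $a_e=a_w$ for $e\in E_w$. A node $v$ of level $m-1$ contributes the output $f_v*\phi_m$ to $\Phi(f)$.

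\begin{theorem}\label{thm:agg}
Let $B_1,\dots,B_{M+1}\ge0$ be finite, and suppose that every node $v$ of level $m-1$ satisfies
\begin{equation}\label{eq:wbessel}
\abs{\hat\phi_m}^2+\sum_{e:\,s(e)=v}a_e\abs{\hat g_e}^2\le B_m\quad\text{a.e.}
\end{equation}
Then \eqref{eq:lip} and \eqref{eq:product} hold for all $f,h\in L^2$.
\end{theorem}

\begin{proof}
Allow countably many nodes $v$ at level $0$, with inputs $f=(f_v)$ and $h=(h_v)$ whose difference $u=(u_v)$ has $\tn u<\infty$. We show by induction on $M$ that $\tn{\Phi(f)-\Phi(h)}^2\le\Gamma\,\tn u^2$. Summing \eqref{eq:block} over the nodes $w$ of level $1$ gives
\[
\sum_w\norm{f_w-h_w}_2^2\le\sum_v\sum_{e:\,s(e)=v}a_e\norm{u_v*g_e}_2^2 ,
\]
which is finite by \eqref{eq:wbessel}. Deleting level $0$ leaves a network with inputs $(f_w)$ and $(h_w)$, or nothing if $M=0$. With $C$ as in the proof of Theorem \ref{thm:lip}, the induction hypothesis and then Plancherel's theorem give
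\begin{align*}
\tn{\Phi(f)-\Phi(h)}^2
&\le\sum_v\Big(\norm{u_v*\phi_1}_2^2+C\sum_{e:\,s(e)=v}a_e\norm{u_v*g_e}_2^2\Big)\\
&\le CB_1\,\tn u^2 .\qedhere
\end{align*}
\end{proof}

It remains to verify \eqref{eq:block} for the blocks of \cite{BSZ}; the weights below are the ones found there. In the rest of this section the nonlinearities are pointwise $1$-Lipschitz functions that vanish at $0$, as they must in order to map $L^2$ into itself. A block consisting of one such nonlinearity has $a_w=1$.

\subsection{Aggregation by a norm}

Let $1\le p\le\infty$, write $\abs\cdot_p$ for the $\ell^p$ norm on $\CC^n$, and define pointwise $K_w(y)=\abs{(\sigma_1(y_1),\dots,\sigma_n(y_n))}_p$. The triangle inequality and the comparison of $\ell^p$ norms give
\[
\abs{K_w(y)-K_w(y')}\le\abs{y-y'}_p\le\max\{1,n^{1/p-1/2}\}\,\abs{y-y'}_2 .
\]
Squaring and integrating gives \eqref{eq:block} with $a_w=\max\{1,n^{2/p-1}\}$. Thus Theorem \ref{thm:agg} contains \cite[Theorem 3.2]{BSZ}.

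\subsection{Aggregation by a product}

Let $K_w(y)=\sigma_1(y_1)\sigma_2(y_2)$, and suppose that both factors have modulus at most $1$ for the two inputs $f,h$ under consideration. Composing $\sigma_j$ with the nearest-point projection onto the closed unit disc keeps it $1$-Lipschitz and leaves these signals unchanged. So we may assume $\abs{\sigma_j}\le1$ everywhere. Then
\[
\abs{K_w(y)-K_w(y')}\le\abs{y_1-y_1'}+\abs{y_2-y_2'}\le\sqrt2\,\abs{y-y'}_2 ,
\]
and \eqref{eq:block} holds with $a_w=2$.

Suppose that every block is a product or a single nonlinearity, that $\norm{g_e}_1\le1$ for all $e$, and that $\norm f_\infty,\norm h_\infty\le1$. Each convolution, nonlinearity and product then preserves the bound $1$, so the condition on the factors holds. This gives \cite[Theorem 3.3]{BSZ}.

\subsection{Networks with both kinds of block}

Theorem \ref{thm:agg} sees a block only through $a_w$. It therefore covers any mixture of the blocks above, provided that the factors in each product are bounded by $1$ for both inputs.

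\section{Examples}

\subsection{A chain that attains the bound}

Let $B_1,\dots,B_{M+1}\ge0$ be given, and choose $k$ with $\Gamma=B_1\cdots B_k$. Let $\gamma(x)=e^{-\pi\abs x^2}$, so that $\norm{\hat\gamma}_\infty=1$. Take a single path with edge filters $g_1,\dots,g_M$, let every nonlinearity be the identity, and set
\[
g_m=\begin{cases}\sqrt{B_m}\,\gamma,&m<k,\\0,&m\ge k,\end{cases}
\qquad
\phi_m=\begin{cases}0,&m<k,\\\sqrt{B_m}\,\gamma,&m\ge k.\end{cases}
\]
The smallest Bessel bounds of this network are the given $B_m$. Only the output through $\phi_k$ can be nonzero, and its Fourier transform is $\sqrt\Gamma\,\hat\gamma^k\hat f$. The Lipschitz constant is therefore exactly $\sqrt\Gamma$. No bound that depends only on $B_1,\dots,B_{M+1}$ can improve on \eqref{eq:lip}.

\subsection{Alternating Bessel bounds}

Fix $t>1$, and consider any network with $B_m=t$ for odd $m$ and $B_m=1/t$ for even $m$. Then
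\[
\Gamma=t,\qquad\text{whereas}\qquad\prod_{m=1}^{M+1}\tilde B_m=t^{\lfloor M/2\rfloor+1}.
\]
Here the bound \eqref{eq:product} grows exponentially with the depth, while \eqref{eq:lip} does not depend on it.

\end{document}
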